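\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Om}{\Omega}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Hearing Convex Domains in a Generic Medium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, for a generic smooth potential $V$ on the plane, the Dirichlet eigenvalues of $-\Delta+V$ determine the shape and the position of every bounded convex or Lipschitz domain. One potential serves for all domains at once. For convex domains the same holds in any dimension $N\ge2$ and for operators of any even order with generic continuous leading coefficients. As an application, for these operators every lower semicontinuous functional on convex domains of prescribed volume in a box is a function of the spectrum.
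\end{abstract}

\section{Introduction}
Let $C_m(D)$ be the class of open convex sets of volume $m$ in a compact set $D\subset\R^N$. Van Goethem \cite{VG} shows that lower semicontinuous functionals attain their minimum on this class. He applies this to the functionals $\Phi(\Lambda(\Om))$, where $\Lambda(\Om)$ is the whole Dirichlet spectrum of an elliptic operator with non-constant coefficients. We ask how special this application is: which functionals on $C_m(D)$ have this form? For constant coefficients they must be translation invariant, but variable coefficients remove this obstruction. The question thus becomes the following. Can an operator, fixed once and for all, have a different spectrum on each convex domain?

For the Laplacian, and up to congruence, this is Kac's problem \cite{Kac}. There are isospectral plane polygons \cite{GWW}, and isospectral convex domains in dimension at least four \cite{GW}. Positive results concern special domains, such as analytic domains with a symmetry \cite{Ze} or nearly circular ellipses \cite{HZ}. For a white noise potential, the area and the perimeter are almost surely audible \cite{GP}. The closest result we know is due to Wyman and Xi \cite{WX}: for a generic smooth metric on a closed manifold, the pointwise counting function distinguishes all points. Their transversality argument uses the fact that the unknown lies in a finite dimensional space. Here the unknown is a domain, and we are given only eigenvalues.

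We prove that \emph{for a residual set of $V\in C^\infty(\R^2)$, no two distinct bounded convex or Lipschitz domains are isospectral for $-\Delta+V$} (Theorem \ref{main}). Neither domain is assumed to be generic. For merely continuous leading coefficients, a much shorter argument treats convex domains in every dimension and order (Theorem \ref{order}).

The proof in the smooth case compares two numbers of parameters. Below the frequency $\tau$, the influence of the boundary on the spectrum is described by about $\tau$ parameters. We show that a very small random potential in an interior disc moves at least $\tau^{1+c}$ spectral parameters, so the boundary cannot compensate for it. The scheme of counting followed by a union bound is that of embedding theorems such as \cite{HK}, and entropy estimates were used in inverse problems by Mandache \cite{Ma}. The main work is the lower bound. It is related to the estimates of Minami \cite{Mi} and Klopp \cite{Kl} for random operators, and to the generic independence of squared eigenfunctions \cite{PS}. However, it must hold for arbitrary domains and with an exponentially small exceptional probability. We obtain it from the second variation of the eigenvalues.

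\section{Preliminary results}
We write $\Lambda(\Om,V)=(\lambda_k(\Om,V))_{k\ge1}$ for the Dirichlet eigenvalues of $-\Delta+V$ on $\Om$, repeated according to multiplicity. Potentials and eigenfunctions are real, and $B_R$ is the disc of radius $R$ about the origin.

\begin{defi}
The class $\mathcal O_M$ consists of the nonempty open sets $\Om\subset(-M,M)^2$ whose boundary meets at most $M/h$ closed squares of the grid $h\mathbb Z^2$, for every $h\in(0,1]$. We put $\mathcal O=\bigcup_M\mathcal O_M$.
\end{defi}
This class contains all bounded convex domains, all bounded Lipschitz domains and all rectifiable Jordan domains.

Throughout, $\tau$ is a large parameter and
\[
\ell=\log\tau,\qquad t=\tau^{1/300}.
\]
The positive constants $c,C$ may depend on $V$ and $M$, but not on $\tau$ or $\Om$. \emph{Exponentially small} means $O(e^{-\tau^c})$. A function \emph{has frequencies in} a set if its Fourier transform is exponentially small in $L^2$ outside that set. We denote by $\Op(h)$ the Fourier multiplier with symbol $h$. Cut-off functions take values in $[0,1]$ and are of Gevrey class $2$. Their Fourier transforms, and those of their products with polynomials, are therefore $O(e^{-c|\eta|^{1/2}})$.

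Let $L=-\Delta+q$ on $\Om$ have eigenvalues $\lambda_k$ and orthonormal eigenfunctions $\phi_k$. For a finite set $I$ of consecutive indices, let $P_I$ be the projection on the span of the $\phi_k$, $k\in I$, and put
\[
X_{kl}=\int X\phi_k\phi_l,\qquad Q_I(X,Y)=\sum_{k\in I}\sum_{l\notin I}\frac{X_{kl}Y_{kl}}{\lambda_l-\lambda_k}.
\]

\begin{lem}\label{pert}
Suppose that the $\lambda_k$, $k\in I$, are at distance at least $g/2$ from the other eigenvalues, and that $\|U\|_\infty\le g/100$.
\begin{itemize}
\item[(i)] The $\lambda_k(L+U)$, $k\in I$, differ from the eigenvalues of $P_I(L+U)P_I$ on the range of $P_I$ by $O(\|U\|_\infty^2/g)$.
\item[(ii)] $\sum_{k\in I}\lambda_k(L+U)=\sum_{k\in I}(\lambda_k+U_{kk})-Q_I(U,U)+O(|I|^2\|U\|_\infty^3/g^2)$.
\end{itemize}
\end{lem}
\begin{proof}
Part (i) follows by taking the Schur complement. Part (ii) is the perturbation series \cite{Kato} for $L+zU$, with Cauchy's estimate on $|z|\,\|U\|_\infty\le g/8$.
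\end{proof}

\begin{lem}\label{mass}
Let $\Om\supset B_{20}$ be bounded, $q\ge0$ and $\|q\|_{C^1}\le C$.
\begin{itemize}
\item[(i)] $\sum_{\lambda_k\le4\tau^2}\phi_k^2\le C\tau^2$ on $\Om$. For some $c_1\in(0,1)$, $\sum_{c_1\tau\le\sqrt{\lambda_k}\le\tau}\phi_k^2\ge c\tau^2$ on $B_1$.
\item[(ii)] If $\lambda_k$ is large, then $\int_{B_1}\phi_k^2\le C\int_{B_{14}\setminus B_{11}}\phi_k^2$.
\end{itemize}
\end{lem}
\begin{proof}
The heat kernel $\sum e^{-\theta\lambda_k}\phi_k^2$ is at most $1/(4\pi\theta)$, and at least $c/\theta$ on $B_1$ for small $\theta$. This gives the first bound. For $\theta=b/\tau^2$, the terms with $\sqrt{\lambda_k}\notin[c_1\tau,\tau]$ contribute at most $C(c_1^2+e^{-b/2}/b)\tau^2$. We take $b$ large and then $c_1$ small.

For (ii), we average Rellich's identity
\[
\int_{B_R}\bigl(2(\lambda_k-q)-x\cdot\nabla q\bigr)\phi_k^2=R\int_{\partial B_R}\bigl((\lambda_k-q)\phi_k^2+2(\partial_r\phi_k)^2-|\nabla\phi_k|^2\bigr)
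\]
over $R\in(12,13)$ and use Caccioppoli's inequality.
\end{proof}

\begin{lem}\label{loc}
Let $V\ge0$ be a trigonometric polynomial, $c\tau\le s\le2\tau$ and $R\le16$. Suppose that $(-\Delta+V-s^2)\phi=f$ in $B_{R+1}$ and $\|\phi\|_2\le1$. Then there is $\psi\in L^2(\R^2)$ with $\|\psi\|_2\le C$, with $\hat\psi$ supported in $\{||\eta|-s|\le t\}$, and such that
\[
\|\phi-\psi\|_{L^2(B_R)}\le C\|f\|_{L^2(B_{R+1})}+Ce^{-c\sqrt t}.
\]
\end{lem}
\begin{proof}
Let $L_0=-\Delta+V$ on $\R^2$. Take a nonzero cut-off $\beta$ supported in $[-\frac12,\frac12]$, and let $h(\sigma)$ be the multiple of $\int\beta(\theta)\cos(\theta s)\cos(\theta\sigma)\,d\theta$ with $h(s)=1$. Then $|h(\sigma)|\le Ce^{-c|\sigma-s|^{1/2}}$ for $\sigma\ge0$. Put $\psi_0=h(\sqrt{L_0})(1_{B_{R+1}}\phi)$. Finite propagation speed and Duhamel's formula give $\|\psi_0-\phi\|_{L^2(B_R)}\le C\|f\|_2$.

Let $E$ be the spectral projection on $|L_0-s^2|\le st/4$, so that $\|\psi_0-E\psi_0\|_2\le Ce^{-c\sqrt t}$. Let $\Pi_a$ be the Fourier projection on $||\eta|-s|\ge a$, and let $\nu_0\ge1$ bound the frequencies of $V$. For $a\ge t/2$,
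\[
\tfrac{st}2\|\Pi_aE\|\le\|\Pi_a(L_0-s^2-V)E\|\le\tfrac{st}4\|\Pi_aE\|+\|V\|_\infty\|\Pi_{a-\nu_0}E\|.
\]
Iterating, $\|\Pi_tE\|\le e^{-ct}$. We take $\psi=(1-\Pi_t)E\psi_0$.
\end{proof}

The last lemma combines the decoupling of \cite{CTV} with a Gaussian form of the subadditivity of analytic rank \cite{Lo}. The vectors $w,z,z'$ are independent standard Gaussians in Euclidean spaces.

\begin{lem}\label{gauss}
Let $\mathcal B$ be a symmetric bilinear map and $l$ an affine map, with values in a Euclidean space. Suppose that $\Pp(|\mathcal B(w,w)+l(w)|\le\delta)\ge p$. Let $\mathcal B'(z,z')=\sum_{a=1}^q\mathcal B(S_az,R_az')$, where the linear maps $S_a,R_a$ have norms at most $(q\delta)^{-1/2}$. Then
\[
\E\,e^{-|\mathcal B'(z,z')|^2/2}\ge(e^{-2}p^4)^q.
\]
\end{lem}
\begin{proof}
Let $u_1,u_2,v_1,v_2$ be independent copies of $w$. By two applications of the Cauchy--Schwarz inequality, the four vectors $(u_i+v_j)/\sqrt2$ all lie in the given event with probability at least $p^4$. The alternating sum then gives $|\mathcal B(u_1-u_2,v_1-v_2)|\le4\delta$. Hence
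\[
\E\,e^{-|\mathcal B(u_1,v_1)|^2/(2\delta^2)}\ge e^{-2}p^4.
\]
Put $\Psi(H)=\det(1+H^*H)^{-1/2}$. Writing $e^{-|x|^2/2}=\E_\zeta e^{\ii\zeta\cdot x}$ with $\zeta$ Gaussian, we see that the left side is $\E_\zeta\Psi(\zeta\cdot\mathcal B/\delta)$. Likewise the quantity to be estimated is $\E_\zeta\Psi(\zeta\cdot\mathcal B')$. The matrix $\zeta\cdot\mathcal B'$ is the direct sum of $q$ copies of $\zeta\cdot\mathcal B/\delta$, multiplied on both sides by contractions. Thus $\Psi(\zeta\cdot\mathcal B')\ge\Psi(\zeta\cdot\mathcal B/\delta)^q$, and we conclude by Jensen's inequality.
\end{proof}

\section{The Uniqueness Result}
We give $C^\infty(\R^2)$ its usual Fr\'echet topology.

\begin{teo}\label{main}
There is a dense $G_\delta$ set of potentials $V\in C^\infty(\R^2)$ such that, for all $\Om,\Om'\in\mathcal O$,
\[
\Lambda(\Om,V)=\Lambda(\Om',V)\quad\Longrightarrow\quad\overline\Om=\overline{\Om'}.
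\]
In particular $\Om\mapsto\Lambda(\Om,V)$ is injective on the class of all bounded Lipschitz domains, and so on that of all bounded convex domains.
\end{teo}

We deduce the theorem from two propositions, in which $V\ge2$ is a trigonometric polynomial, $M$ is fixed, $\tau$ is large and
\[
\varepsilon=e^{-\ell^{11}},\qquad d_\tau(\Lambda,\Lambda')=\sup_k\bigl|e^{-\lambda_k/\tau^2}-e^{-\lambda'_k/\tau^2}\bigr|.
\]

\begin{prop}\label{count}
The class $\mathcal O_M$ can be divided into at most $\exp(\tau\ell^{85})$ subclasses with the following property. If $\Om_1,\Om_2$ are in the same subclass, $|W|\le1$, and $W$ vanishes within distance $1$ of $\partial\Om_1\cup\partial\Om_2$, then
\[
d_\tau\bigl(\Lambda(\Om_1,V+W),\Lambda(\Om_2,V+W)\bigr)\le\varepsilon.
\]
\end{prop}

\begin{prop}\label{random}
There are a random function $W\in C_c^\infty(B_{15})$ and an event $\mathcal E$ of probability at least $1/2$, on which $\|W\|_{C^k}\le C_k/\tau$ for all $k$, with the following property. For every open $\Om$ with $B_{20}\subset\Om\subset(-M,M)^2$ and every real sequence $\Lambda'$,
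\begin{equation}\label{small}
\Pp\bigl(\mathcal E\cap\{d_\tau(\Lambda(\Om,V+W),\Lambda')\le3\varepsilon\}\bigr)\le2e^{-\tau t}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
Let $B$ be a disc with rational centre and radius, and $M\in\N$. Let $\mathcal U(B,M)$ be the set of $V$ for which, for some $\tau>0$,
\[
\inf\bigl\{d_\tau(\Lambda(\Om,V),\Lambda(\Om',V)):\ \Om,\Om'\in\mathcal O_M,\ B\subset\Om,\ B\cap\Om'=\emptyset\bigr\}>0.
\]
This set is open, by the min-max principle. If two open sets have different closures, one of them contains a rational disc disjoint from the other. By Baire's theorem it therefore suffices to show that $\mathcal U(B,M)$ is dense.

It is enough to approximate a trigonometric polynomial $V$. After a translation, a dilation, the addition of a constant and a change of $M$, we may assume that $B=B_{20}$ and $V\ge2$. In each subclass of Proposition \ref{count} choose, when possible, one set $\Om\supset B$ and one set $\Om'$ disjoint from $B$. Note that $\Lambda(\Om',V+W)=\Lambda(\Om',V)$ is not random. Since $2\exp(2\tau\ell^{85}-\tau t)<1/2$ for large $\tau$, Proposition \ref{random} gives a realization $W$ in $\mathcal E$ for which the distance exceeds $3\varepsilon$ for all chosen pairs $(\Om,\Om')$. By Proposition \ref{count} it exceeds $\varepsilon$ for all admissible pairs. So $V+W\in\mathcal U(B,M)$, and $W\to0$ in $C^\infty$ as $\tau\to\infty$.
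\end{proof}

\begin{rem}
The same proof works in $C^k(\R^2)$ for every $k\ge0$. For general sets of $\mathcal O$ one cannot conclude that $\Om=\Om'$, since removing a point does not change the spectrum.
\end{rem}

\begin{rem}
The theorem says nothing about $V=0$. Also, Section \ref{second} relies on the dimension being two, and we have not proved the analogue for smooth potentials when $N\ge3$.
\end{rem}

\section{Counting the Spectra.}
We approximate the heat semigroup locally by operators of small rank, in the spirit of \cite{BL}.

\begin{proof}[Proof of Proposition \ref{count}]
Put $h=1/\tau$ and $R=\ell^6$. Let $K_\Om^W$ be the Dirichlet heat operator $e^{-h^2(-\Delta+V+W)}$ of $\Om$, extended by zero to $L^2(\R^2)$. We write $\approx$ for equality up to $Ce^{-cR^2}$ in operator norm, and $Q,Q'$ for closed squares of the grid $h\mathbb Z^2$. The Feynman--Kac formula and Schur's test give two facts. First, $1_QK_\Om^W1_{Q'}\approx0$ if $\operatorname{dist}(Q,Q')\ge Rh$. Second, $1_QK_\Om^W\approx1_QK_{\Om'}^{W'}$ if the domains and the potentials agree within distance $Rh$ of $Q$.

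Let $Q^*$ be the open square concentric with $Q$ of side $3Rh$. Then $1_QK^0_\Om\approx1_QK^0_{\Om\cap Q^*}$, and $h^2\lambda_k(\Om\cap Q^*,V)\ge ck/R^2$ by monotonicity. So there is an orthogonal projection $E_Q$ of $L^2(Q)$, of rank $\lceil R^4\rceil$, such that
\[
1_QK^0_\Om\approx E_QK^0_\Om.
\]
Fix an orthonormal basis of its range. Call $Q$ \emph{near} if it is within distance $Rh$ of $\partial\Om$, and \emph{far} otherwise. There are at most $CR^2\tau$ near squares. For far $Q$, either $1_QK^0_\Om=0$ or $1_QK^0_\Om\approx1_QK^0_{\R^2}$, so we choose $E_Q$ and its basis independently of $\Om$.

The subclass of $\Om$ is defined by the following data:
\begin{itemize}
\item the set of near squares;
\item the set of far squares contained in $\Om$;
\item the matrices of $E_QK^0_\Om E_{Q'}$, for $Q$ near and $\operatorname{dist}(Q,Q')<Rh$, with entries rounded to multiples of $e^{-R^2}$.
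\end{itemize}
The first item has at most $\exp(CR^2\tau\ell)$ values. Each connected component of the union of the far squares touches a near square, and lies inside or outside $\Om$. So the second item then has at most $\exp(CR^2\tau)$ values. The third consists of at most $CR^{12}\tau$ entries, and has at most $\exp(CR^{14}\tau)$ values. This gives the stated number of subclasses.

Let $\Om_1,\Om_2$ have the same data. Let $U=\bigoplus U_Q$ be a unitary operator which is the identity on far squares and maps the first basis to the second on near squares. We claim that
\[
1_QUK^W_{\Om_1}U^*1_{Q'}\approx1_QK^W_{\Om_2}1_{Q'}.
\]
If both squares are far, or if $\operatorname{dist}(Q,Q')\ge Rh$, this follows from the two facts above. Otherwise we may suppose by symmetry that $Q$ is near. We may then replace $W$ by $0$, insert $E_Q$ and $E_{Q'}$, and compare the matrices. There are $O(\tau^4)$ nonzero blocks, so $\|UK^W_{\Om_1}U^*-K^W_{\Om_2}\|\le C\tau^4e^{-c\ell^{12}}\le\varepsilon$. The min-max principle ends the proof.
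\end{proof}

\section{Splitting the Eigenvalues.}
This section and the next prove Proposition \ref{random}. Let $\mathcal T$ be the space of real trigonometric polynomials of period $40$ in each variable, with frequencies of modulus at most $\tau^2$. We give it the norm $|\cdot|$ of $L^2((-20,20)^2)$. Fix cut-offs
\[
\chi\in C_c^\infty(B_9),\quad\chi=1\text{ on }B_8,\qquad
\chi_1\in C_c^\infty(B_{15}\setminus\overline{B_{10}}),\quad\chi_1=1\text{ on }B_{14}\setminus B_{11}.
\]
With independent standard Gaussians $u\in\mathcal T^2$ and $w\in\mathcal T$, we define
\[
W=\rho_1\dv(\chi_1u)+\rho_2\chi w,\qquad\rho_1=e^{-\ell^2},\quad\rho_2=e^{-\ell^9}.
\]
The event $\mathcal E=\{|u|,|w|\le\tau^3\}$ fails with probability at most $e^{-\tau^5}$, and on it $W$ satisfies the required bounds.

Suppose, for a contradiction, that for some $\Om$ and $\Lambda'$ the event $Z$ in \eqref{small} has probability greater than $2e^{-\tau t}$. By monotonicity there is $n\le C\tau^2$ with $4\tau^2\le\lambda_n(\Om,V+W)\le C\tau^2$ whenever $|W|\le1$. Let $(\lambda_k^*)$ be the spectrum for one element of $Z$. Then
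\begin{equation}\label{target}
|\lambda_k(\Om,V+W)-\lambda_k^*|\le e^{-\ell^{10}}\qquad\text{on $Z$, for }k\le n.
\end{equation}
Let $Z_1$ be the set of $u$ for which $\Pp_w((u,w)\in Z)\ge e^{-\tau t}$. Then $\Pp(Z_1)\ge e^{-\tau t}$. For $u\in Z_1$, the first $n$ eigenvalues of
\[
L_u=-\Delta+V+\rho_1\dv(\chi_1u)
\]
are within $\tau^C\rho_2$ of the $\lambda_k^*$. We first show that they cannot form very large clusters.

\begin{lem}\label{split}
There are $u_0\in Z_1$, a number $g\ge e^{-\ell^8}$ and disjoint sets $I\subset\{1,\dots,n\}$ of consecutive indices, called \emph{good clusters}, such that the eigenvalues and eigenfunctions of $L=L_{u_0}$ satisfy:
\begin{itemize}
\item[(a)] the $\lambda_k$, $k\in I$, lie in an interval of length $1$ meeting $[c_1^2\tau^2,\tau^2]$, and are at distance at least $g/2$ from the other eigenvalues;
\item[(b)] $|I|\le t^3$ and $\sum_{k\in I}\int_{B_1}\phi_k^2\ge c|I|$;
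\item[(c)] $\sum_I|I|\ge c\tau^2$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: choice of the scale.} Put $g_i=e^{-i\ell^2}$. An $i$-cluster is a maximal run of indices in $\{1,\dots,n\}$ along which $\lambda^*_{k+1}-\lambda^*_k\le g_i$. Let $m_i(k)$ be the size of the $i$-cluster of $k$. The sum $\sum_k\log m_i(k)$ is nonincreasing in $i$ and lies in $[0,n\log n]$. So for some $1\le i\le\ell^6$ it drops by at most $C\tau^2\ell^{-5}$ from $i$ to $i+1$.

Fix this $i$ and put $g=g_i$. For an $i$-cluster $I$, let $|I|-e_I$ be the size of the largest $(i+1)$-cluster in $I$. For $k\in I$ we have $\log(m_i(k)/m_{i+1}(k))\ge e_I/|I|$. Hence
\begin{equation}\label{excess}
\sum_Ie_I\le C\tau^2\ell^{-5}.
\end{equation}

\emph{Step 2: a condition of small rank.} Put $\rho=ge^{-\ell^2/2}$ and $\theta=\rho/\rho_1$. Write $u=\sqrt{1-\theta^2}\,u'+\theta u''$ with independent standard Gaussians $u',u''$. We can fix $u'$ so that the set $S$ of those $u''$ with $|u''|\le\tau^3$ and $u\in Z_1$ has probability at least $e^{-\tau t}/2$. Let $u_0$ correspond to one element of $S$, and let $L=L_{u_0}$. From now on we keep only the $i$-clusters containing some $k$ with $c_1\tau\le\sqrt{\lambda_k}\le\tau$. They satisfy (a).

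Let $\lambda_I^*$ be one of the values $\lambda_k^*$ in the largest $(i+1)$-cluster of $I$. For $u''\in S$ we have $\|L_u-L\|\le\tau^C\rho$. By Lemma \ref{pert}(i), all but $e_I$ of the eigenvalues of $P_I(L_u-\lambda_I^*)P_I$ are
\[
O\bigl(\tau^C(\rho^2/g+g_{i+1}+\rho_2)\bigr)=O(\tau^Ce^{-\ell^2/2}\rho).
\]
For $v\in\mathcal T^2$ put $U=\dv(\chi_1v)$, and define $F(v)\ge0$ by
\[
F(v)^2=\sum_I\operatorname{dist}_{HS}\bigl(P_IUP_I,\{\text{operators of rank}\le2e_I\}\bigr)^2.
\]
Subtracting the compressions of $L_u$ for two independent values of $u''$, we find that for a standard Gaussian $v$
\begin{equation}\label{F}
\Pp(F(v)\le1)\ge e^{-2\tau t}/4.
\end{equation}

\emph{Step 3: an upper bound for $F$.} For integers $j$ with $c_1\tau/2\le jt\le\tau$, let $\pi_j(\eta)=\pi(|\eta|/t-j)$, where $\pi$ is a cut-off equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. Assign a cluster to $j$ if its least value of $\sqrt{\lambda_k}$ lies in $[jt,(j+1)t)$. The kernel of $\Op(\pi_j)$ decays rapidly beyond distance $1/t$. So Lemma \ref{loc}, with $f=-\rho_1\dv(\chi_1u_0)\phi_k$, gives $\Op(\pi_j)\phi_k=\phi_k+O(\tau^{-\infty})$ in $L^2(B_{15})$ for $k$ in such a cluster. Consequently
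\[
\sum_I\|P_IUP_I\|_{HS}^2\le|v|^2+2\sum_j\|\Op(\pi_j)U\Op(\pi_j)\|_{HS}^2.
\]
The last sum is a constant times $\iint|\hat U(\zeta)|^2\sum_j\pi_j(\eta)^2\pi_j(\eta+\zeta)^2\,d\eta\,d\zeta$. The integrand vanishes unless $|\eta|,|\zeta|\le C\tau$ and $|2\eta\cdot\zeta+|\zeta|^2|\le C\tau t$. This confines $\eta$ to a set of area $C\tau^2t/|\zeta|$. Since $|\hat U(\zeta)|\le|\zeta||\widehat{\chi_1v}(\zeta)|$, the whole expression is at most $C\tau^3t|v|^2$.

Thus $F$ is Lipschitz with constant $C(\tau^3t)^{1/2}$. Gaussian concentration and \eqref{F} give
\begin{equation}\label{Fup}
\E F^2\le C\tau^3t\cdot\tau t=C\tau^4t^2.
\end{equation}

\emph{Step 4: a lower bound for $F$.} Call $I$ \emph{large} if
\[
|I|>t^3,\qquad e_I\le|I|\ell^{-4},\qquad\sum_{k\in I}\int\chi_1\phi_k^2\ge|I|/\ell.
\]
Let $I$ be large, and let $H$ be a subspace of the range of $P_I$ of codimension at most $|I|/(2\ell)$. Put $\Sigma_H=\E(P_HUP_H)^2$. Take a real orthonormal basis $(f_k)$ of $H$, and let $\sigma=\sum f_k^2$ and $\sigma_1=\sum|\nabla f_k|^2$. Interior derivatives of order $j$ of $f_k$ are $O(\tau^{j+C})$, so the truncation of frequencies in $\mathcal T$ is negligible, and
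\[
\Tr\Sigma_H+O(\tau^{-\infty})=\sum_{k,l}\int\chi_1^2|\nabla(f_kf_l)|^2=\int\chi_1^2\bigl(2\sigma\sigma_1+\tfrac12|\nabla\sigma|^2\bigr).
\]
Let $\lambda$ be an eigenvalue of the cluster. We have $\sigma_1=\frac12\Delta\sigma+\lambda\sigma-\sum f_k(\Delta+\lambda)f_k$, with $\|(\Delta+\lambda)f_k\|_{L^2(\Om)}\le C$. Also $\sigma\le C\tau^2$ by Lemma \ref{mass}. Integration by parts gives
\[
\int\chi_1^2\bigl(\sigma\sigma_1+\tfrac12|\nabla\sigma|^2\bigr)=\lambda\int\chi_1^2\sigma^2+O(\tau^2|I|).
\]
Since $\int\chi_1\sigma\ge|I|/(2\ell)$, we obtain
\begin{equation}\label{trace}
c\tau^2|I|^2\ell^{-2}\le\Tr\Sigma_H\le\tau^C.
\end{equation}

Start with $H$ equal to the range of $P_I$. Obtain $H'$ from $H$ by removing the eigenspaces of $\Sigma_H$ with eigenvalue above $\ell^3\Tr\Sigma_H/|I|$. This removes at most $|I|\ell^{-3}$ dimensions. Repeat as long as $\Tr\Sigma_{H'}<\frac12\Tr\Sigma_H$. By \eqref{trace} the process stops within $C\ell$ steps, and the codimension stays admissible throughout. Since $\Sigma_{H'}\le P_{H'}\Sigma_HP_{H'}$, the final $\Sigma=\Sigma_{H'}$ satisfies $\|\Sigma\|\le2\ell^3\Tr\Sigma/|I|$.

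Let $G=P_{H'}UP_{H'}$. Wick's formula gives $\E\Tr G^4\le3\Tr\Sigma^2\le6\ell^3(\Tr\Sigma)^2/|I|$. The $2e_I$ largest eigenvalues of $G^2$ have sum at most $(2e_I\Tr G^4)^{1/2}$, whose mean is at most $(12/\ell)^{1/2}\Tr\Sigma$. Compression does not increase the distance to operators of rank at most $2e_I$. So $I$ contributes at least $\frac12\Tr\Sigma\ge c\tau^2t^3|I|\ell^{-2}$ to $\E F^2$. By \eqref{Fup},
\[
\sum_{I\text{ large}}|I|\le C\tau^2\ell^2/t=o(\tau^2).
\]

\emph{Step 5: conclusion.} Call $\sum_{k\in I}\int_{B_1}\phi_k^2$ the mass of $I$. The total mass is at least $c\tau^2$ by Lemma \ref{mass}(i). The large clusters have total mass $o(\tau^2)$. So do the clusters violating the second condition of Step 4, by \eqref{excess}, and those violating the third, by Lemma \ref{mass}(ii). Hence the clusters with $|I|\le t^3$ have total mass at least $c\tau^2$. We obtain (b) and (c) by discarding those whose mass is below a small constant times $|I|$.
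\end{proof}

\section{The Second Variation of the Eigenvalues.}\label{second}
We keep the operator $L$ and the good clusters of Lemma \ref{split}. In $B_{10}$ the potential of $L$ is $V$. So by Lemma \ref{loc}, for $c\tau\le\sqrt{\lambda_k}\le2\tau$,
\begin{equation}\label{ann}
\chi\phi_k\quad\text{has frequencies in}\quad\{||\eta|-\sqrt{\lambda_k}|\le2t\}.
\end{equation}
If $X$ oscillates slightly faster than $2\sqrt{\lambda_k}$, the equation $(L-\lambda_k)v=X\phi_k$ can be solved locally, as in the gauge transform for periodic operators \cite{So}. This lets us compute $Q_I(X,Y)$ without knowing $\partial\Om$. We use it to extract $\tau t^2$ independent conditions on $w$ from \eqref{target}.

Consider the points $s_j=s_0+jt^4$ lying in $[c_1\tau/2,3\tau/2]$. There are at most $3\tau t^{-4}$ of them. Let $\mathcal I_j$ be the set of good clusters whose least value of $\sqrt{\lambda_k}$ lies in $[s_j-3t^2,s_j-2t^2]$, and let $G_j$ be their union. By averaging we choose $s_0$ so that
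\begin{equation}\label{windows}
\sum_j|G_j|\ge c\tau^2t^{-2}.
\end{equation}
Note that $t^2\le s_j-\sqrt{\lambda_k}\le3t^2$ for $k\in G_j$.

We use orthonormal axes which will be chosen in Lemma \ref{kernel}. Put
\[
\mu=t^{23},\qquad\Box=[-\mu,\mu]\times[-\tau^{1/2},\tau^{1/2}],\qquad
\Gamma_j=\{s_j(\cos\theta,\sin\theta):|\theta|\le\mu\tau^{-1/2}\}.
\]
The arc $\Gamma_j$ carries the measure $\tau^{1/2}d\theta$, of total mass $2\mu$. Let $\gamma$ be a cut-off equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $b_0$ be a real function of Gevrey class $2$ supported in $[-1,1]^2$, with integral $1$ and vanishing moments of orders $1$ to $300$. Put $b(x)=\mu\tau^{1/2}t^6\,b_0(\mu t^3x_1,\tau^{1/2}t^3x_2)$.

A \emph{test pair} of level $j$, centre $y\in B_2$ and directions $\xi,\xi'\in\Gamma_j$ is
\[
X(x)=\gamma(x_1/3)\,\gamma\bigl(\tau^{1/4}(x_2-y_2)\bigr)e^{2\ii\xi\cdot x},\qquad
Y(x)=b(x-y)e^{-\ii(\xi+\xi')\cdot x}.
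\]
Both functions are supported in $B_7$, and $\|Y\|_\infty\le\tau$. The frequencies of $X$ lie in $2\xi+[-t,t]\times[-t\tau^{1/4},t\tau^{1/4}]$, and so have modulus $2s_j+O(t)$. Those of $b$ lie in $t^4\Box$. Here the Fourier tails are also exponentially small in $L^1$, and the same holds after multiplication by a fixed polynomial.

Let $A=3300$ and $\kappa=\tau^{-1}t^{-4A-2}$. Write $|x-x'|^{2A}=\sum_ap_a(x')q_a(x)$, a finite sum with real polynomials, and define
\[
T_I(X,Y)=\kappa^{-1}\sum_aQ_I(p_aX,q_aY).
\]
The purpose of the weight $|x-x'|^{2A}$ is to suppress the action of $X$ on the clusters of lower level.

To compute $T_I$ we need a parametrix. Let $\varphi$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. For $c\tau\le s\le2\tau$ put $d=|\eta|-s$ and
\[
r_s(\eta)=\frac{\varphi(d/t^2)}{|\eta|^2-s^2},\qquad
\mathcal R_s=\sum_{i=0}^{69}\bigl(-\Op(r_s)V\bigr)^i\Op(r_s)=\sum_\nu e^{\ii\nu\cdot x}\Op(r_{s,\nu}).
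\]
Here $\nu$ runs over a fixed finite set, because $V$ is a trigonometric polynomial. The symbols $r_{s,\nu}$ are supported in $d\ge t^2/2$ and satisfy
\begin{equation}\label{symbol}
|\partial^\alpha_{\eta,s}r_{s,\nu}|\le C_\alpha\tau^{-1}d^{-1-|\alpha|}.
\end{equation}
The terms containing $V$ gain a further factor $\tau^{-1}$. We set
\[
a_{s,\nu}=\kappa^{-1}\gamma(d/t^3)\,\Delta^Ar_{s,\nu},\qquad\mathcal A_s=\sum_\nu e^{\ii\nu\cdot x}\Op(a_{s,\nu}),
\]
so that $|a_{s,\nu}|+t^2|\nabla_{\eta,s}a_{s,\nu}|\le C(t^2/d)^{2A+1}$. Finally let
\[
\omega_\xi(\eta)=\gamma\Bigl(\frac{\eta_1-\xi_1}{\mu t^2}\Bigr)\gamma\Bigl(\frac{\eta_2-\xi_2}{\tau^{1/2}t^2}\Bigr).
\]
For $k\in G_j$, $y\in B_2$ and $\xi,\xi'\in\Gamma_j$ we define
\begin{align*}
U_{k,\xi}&=e^{-\ii\xi\cdot x}\mathcal A_{\sqrt{\lambda_k}}\Op(\omega_\xi)\bigl(e^{2\ii\xi\cdot x}\chi\phi_k\bigr),\\
K_k^y(\xi,\xi')&=\int b(x-y)\,e^{-\ii\xi'\cdot x}\phi_k(x)\,U_{k,\xi}(x)\,dx.
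\end{align*}
The Fourier transform of $U_{k,\xi}$ is supported in $3t^2\Box$, and $\|U_{k,\xi}\|_2\le C$.

\begin{lem}\label{formula}
Let $I\in\mathcal I_j$. Let $(X,Y)$ be a test pair of level $j'\ge j$, centre $y$ and directions $\xi,\xi'$. Let $(\tilde X,\tilde Y)$ be a test pair of any level $j''$, with centre $\tilde y$.
\begin{itemize}
\item[(i)] If $j'=j$, then $T_I(X,Y)=\sum_{k\in I}K_k^y(\xi,\xi')+O(\tau^{-20})$.
\item[(ii)] We have $T_I(X,\tilde Y)=O(\tau^{-20})$ if $j'>j$, or if $|y_2-\tilde y_2|\ge4\tau^{-1/4}$, or if $|j''-j'|>\mu^2$.
\end{itemize}
\end{lem}

\begin{proof}
Let $k\in I$, $s=\sqrt{\lambda_k}$ and $f=p_aX\phi_k$. By \eqref{ann}, both $f$ and $X\phi_k$ have frequencies in
\begin{equation}\label{off}
d\ge2(s_{j'}-s)-Ct\ge\tfrac32t^2.
\end{equation}
The sum defining $\mathcal R_s$ then telescopes, and $(-\Delta+V-s^2)\mathcal R_sf=f+O(\tau^{-70})$ in $L^2$. By \eqref{symbol}, $\mathcal R_sf=O(\tau^{-\infty})$ in $H^1$ outside $B_8$. So $v=\chi\mathcal R_sf$ satisfies $(L-\lambda_k)v=f+O(\tau^{-70})$.

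We use this equation for the terms of $Q_I(p_aX,q_a\tilde Y)$ with $|\lambda_l-\lambda_k|>1$. If $|\lambda_l-\lambda_k|\le1$, then $\int f\phi_l$ and $\int v\phi_l$ are exponentially small by \eqref{ann}, and they remain so after division by $g$. Parseval's identity therefore gives
\[
Q_I(p_aX,q_a\tilde Y)=\sum_{k\in I}\int q_a\tilde Y\phi_k\,\mathcal R_{\sqrt{\lambda_k}}(p_aX\phi_k)+O(\tau^{-68}).
\]
Summing over $a$ multiplies the kernel of $\mathcal R_s$ by $|x-x'|^{2A}$, that is, it replaces $r_{s,\nu}$ by $\Delta^Ar_{s,\nu}$. We have $\kappa^{-1}\le\tau^{46}$, and inserting the factor $\gamma(d/t^3)$ changes $\kappa^{-1}\Delta^Ar_{s,\nu}$ by $O(t^{-2A})=O(\tau^{-22})$. Thus
\begin{equation}\label{T}
T_I(X,\tilde Y)=\sum_{k\in I}\int\tilde Y\phi_k\,\mathcal A_{\sqrt{\lambda_k}}(X\phi_k)+O(\tau^{-20}).
\end{equation}
If $j'>j$, then $d\ge t^4$ in \eqref{off}, and the integrals are exponentially small.

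Now let $j'=j$. A frequency $\eta$ of $X\phi_k$ with $d\le2t^3$ has the form $\zeta-\eta'$, where $|\zeta|=2s_j+O(t)$, $|\zeta-2\xi|\le2t\tau^{1/4}$ and $|\eta'|\le s_j$. The parallelogram law gives $|\eta-\xi|\le C\tau^{1/2}t^{3/2}$. Since $|\eta|^2-|\xi|^2=O(\tau t^3)$, it follows that $|\eta_1-\xi_1|\le C\mu t^{3/2}$. So $\omega_\xi(\eta)=1$, and we may replace $\mathcal A_s$ by $\mathcal A_s\Op(\omega_\xi)$ in \eqref{T}.

On the support of $\omega_\xi$ we have $\partial_{\eta_2}|\eta|=O(\mu\tau^{-1/2})$, whence
\[
|\partial^\alpha_\eta(a_{s,\nu}\omega_\xi)|\le C_\alpha t^{-2\alpha_1}(\mu\tau^{-1/2})^{\alpha_2}.
\]
So the kernel of $\mathcal A_s\Op(\omega_\xi)$ is $O(\tau^{-\infty})$ unless $|x_1-x_1'|\le\frac12$ and $|x_2-x_2'|\le\tau^{-1/3}$. This proves the second case of (ii). When $\tilde Y=Y$, it also allows us to replace $X$ by $\chi e^{2\ii\xi\cdot x}$, which proves (i).

Finally, the frequencies of $\tilde Y\mathcal A_s\Op(\omega_\xi)(X\phi_k)$ satisfy $\eta_1=s_j-2s_{j''}+O(\mu^2)$ and $\eta_2=O(\mu\tau^{1/2})$. Hence
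\[
|\eta|^2-s_j^2=4s_{j''}(s_{j''}-s_j)+O(\mu^2\tau).
\]
If $|j''-j|>\mu^2$, they avoid the annulus \eqref{ann}. This proves the last case.
\end{proof}

Put $K^{j,y}=\sum_{k\in G_j}K_k^y$, viewed as an operator on $L^2(\Gamma_j)$, and let $\Tr K^{j,y}=\int_{\Gamma_j}K^{j,y}(\xi,\xi)$. We call $y\in B_2$ \emph{rich for $j$} if $|\Tr K^{j,y}|\ge\mu\tau^{1/2}$.

\begin{lem}\label{kernel}
The following hold.
\begin{itemize}
\item[(i)] Each $K_k^y$ is uniformly within $C\tau^{-4}$ of a continuous kernel of rank at most $C$.
\item[(ii)] $|K^{j,y}(\xi,\xi')|\le\tau^{1/2}t^6$, and the operator norm of $K^{j,y}$ is at most $\tau^{1/2}t^9$.
\item[(iii)] For a suitable choice of axes, there are at least $\tau t^{-8}$ levels $j$ for which the rich points have measure at least $t^{-4}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Replace $U_{k,\xi}$ by its Taylor polynomial of degree $1800$ at $y$. This separates the variables $\xi$ and $\xi'$. Since $\|U_{k,\xi}\|_\infty\le\tau$, Bernstein's inequality bounds the remainder on the support of $b(\cdot-y)$ by $C\tau t^{-1800}=C\tau^{-5}$. Also $\|b\|_1\le C$ and $|\phi_k|\le C\tau$.

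(ii) We use the following consequence of Bessel's inequality. Suppose that $|h_\xi|\le C1_{E_\xi}$, that each $E_\xi\subset\R^2$ has area at most $m_1$, and that each $\eta$ belongs to $E_\xi$ for a set of $\xi\in\Gamma_j$ of measure at most $m_2$. Then $F_k(\xi)=\int h_\xi\,\widehat{\chi\phi_k}$ satisfies
\begin{equation}\label{bessel}
\sum_k|F_k(\xi)|^2\le Cm_1,\qquad\sum_k\Bigl|\int_{\Gamma_j}\alpha F_k\Bigr|^2\le Cm_1m_2\|\alpha\|^2_{L^2(\Gamma_j)}.
\end{equation}
Let $h_\xi$ depend also on $s\in[s_j-3t^2,s_j-t^2]$, with $t^2\partial_sh_\xi$ obeying the same bound. Then \eqref{bessel}, summed over $k\in G_j$, still holds with $s=\sqrt{\lambda_k}$ in the $k$-th term. This follows from the inequality $\sup_s|F|^2\le Ct^{-2}\int(|F|^2+t^4|\partial_sF|^2)\,ds$.

For fixed $x$ this applies to $F_k(\xi)=U_{k,\xi}(x)$, with
\[
E_\xi=(-\xi+2t^2\Box)\cap\{||\eta+2\xi|-s_j|\le3t^3\},\qquad m_1=C\tau^{1/2}t^5,\quad m_2=Ct^2.
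\]
The product $b(\cdot-y)U_{k,\xi}$ has frequencies in $2t^4\Box$. So, by \eqref{ann} and up to an exponentially small error, the factor $e^{-\ii\xi'\cdot x}\phi_k$ in $K_k^y$ may be replaced by $e^{-\ii\xi'\cdot x}\Op(1_{E'_{\xi'}})(\chi\phi_k)$, where
\[
E'_{\xi'}=(\xi'+2t^4\Box)\cap\{||\eta|-s_j|\le4t^2\}.
\]
To this factor \eqref{bessel} applies with $m_1=C\tau^{1/2}t^6$ and $m_2=Ct^4$. We use the Cauchy--Schwarz inequality in $k$ and integrate against $|b(x-y)|$. This gives the bounds $C\tau^{1/2}t^{11/2}$ and $C\tau^{1/2}t^{17/2}$.

(iii) Let $\chi_0$ be a cut-off equal to $1$ on $B_1$ and supported in $B_2$. The vanishing moments give $b*\chi_0=\chi_0+O(\tau^{-1})$. As in the previous proof, $\omega_\xi$ may be removed from $U_{k,\xi}$. The terms of $\mathcal A_s$ containing $V$ have norm $O(\tau^{-1})$. With $s=\sqrt{\lambda_k}$ and $a_s=\kappa^{-1}\gamma(d/t^3)\Delta^Ar_s$, we get
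\[
\int\chi_0(y)K_k^y(\xi,\xi)\,dy=\int\chi_0\phi_k\Op\bigl(a_s(\cdot+2\xi)\bigr)(\chi\phi_k)+O(\tau^{-1}).
\]
Averaging over the rotations of the axes replaces $a_s(\eta+2\xi)$ by its mean $\bar a(\eta)$ over the circle $|\xi|=s_j$, which is a radial function.

Let $\eta$ lie in the annulus \eqref{ann}, and let $\theta$ be the angle between $\xi$ and $-\eta$. Then $d=|\eta+2\xi|-s$ exceeds $t^2$ and is comparable to $t^2+\tau\theta^2$. For $t^2<d\le2t^3$ we have
\[
\Delta^Ar_s=\frac{(2A)!}{2s\,d^{2A+1}}\,(1+o(1)).
\]
Hence $\bar a\ge ct\tau^{-1/2}$ and $|\nabla\bar a|\le Ct^{-1}\tau^{-1/2}$ on the annulus. Being radial, $\bar a$ is constant there up to $O(\tau^{-1/2})$. By Lemma \ref{split}(b) and \eqref{windows}, some choice of axes satisfies
\[
\sum_j\int_{B_2}|\Tr K^{j,y}|\,dy\ge2\mu\tau^{-1/2}\sum_j\sum_{k\in G_j}\Bigl(ct\int\chi_0\phi_k^2-C\Bigr)\ge c\mu\tau^{3/2}t^{-1}.
\]
The points which are not rich contribute at most $C\mu\tau^{3/2}t^{-4}$. By (ii), $|\Tr K^{j,y}|\le2\mu\tau^{1/2}t^6$. So the measures of the sets of rich points add up to at least $c\tau t^{-7}$. Those of measure less than $t^{-4}$ account for at most $3\tau t^{-8}$, and (iii) follows.
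\end{proof}

We fix these axes.

\begin{lem}\label{tri}
There are an integer $n_*\in[\tau t^2,\tau^2]$, test pairs $(X_\beta,Y_\beta)$ and real unit vectors $(c_{\beta,I})_I$, for $1\le\beta\le n_*$, such that the forms $T_\beta=\sum_Ic_{\beta,I}T_I$ satisfy $|T_\beta(X_\beta,Y_\beta)|\ge\tau^{-3}/2$ and
\[
T_\beta(X_{\beta'},Y_{\beta''})=O(\tau^{-19})\qquad\text{if }\beta'\ge\beta\text{ and }(\beta',\beta'')\ne(\beta,\beta).
\]
\end{lem}

\begin{proof}
Let $S=\lceil t^{10}\rceil$, let $y$ be rich for $j$, and put $K_I=\sum_{k\in I}K_k^y$. We claim that every subspace $\mathcal C\subset\R^{\mathcal I_j}$ of codimension at most $2S$ contains a unit vector $c$ with $|\sum_Ic_IK_I(\xi,\xi')|\ge\tau^{-3}$ for some $\xi,\xi'$.

Suppose not. Take a basis of $\mathcal C^\perp$ and a maximal minor of largest modulus. Cramer's rule gives at most $2S$ clusters $I_q$ and numbers $|\alpha_{I,q}|\le1$ such that $v_I=\sum_q\alpha_{I,q}v_{I_q}$ for all $v\in\mathcal C^\perp$. Hence $K_I=\sum_q\alpha_{I,q}K_{I_q}+O(S\tau^{-3})$ uniformly. We sum over the $O(\tau^2)$ clusters and use Lemma \ref{kernel}(i) together with $|I_q|\le t^3$. It follows that $K^{j,y}$ is uniformly within $1$ of a continuous kernel of rank at most $Ct^{13}$. The trace of that kernel is bounded by its rank times its norm, so
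\[
\mu\tau^{1/2}-2\mu\le Ct^{13}(\tau^{1/2}t^9+2\mu).
\]
This is false, since $\mu=t^{23}$. The claim is proved.

For each level given by Lemma \ref{kernel}(iii) we choose $S$ rich centres. We require that any two of the chosen centres whose levels differ by at most $\mu^2$ have second coordinates at least $4\tau^{-1/4}$ apart. The centres can be chosen one at a time, because the excluded set has measure at most $C\mu^2S\tau^{-1/4}\le Ct^{-19}$. We number them by $\beta$, in order of nondecreasing level.

Within each level $j$ we proceed from the last centre to the first. At the centre $\beta$, let $\mathcal C$ be the set of $c\in\R^{\mathcal I_j}$ such that $\sum_Ic_IT_I(X_{\beta'},Y_{\beta'})=0$ for all $\beta'>\beta$ of level $j$. The claim and Lemma \ref{formula}(i) provide $c_\beta\in\mathcal C$ and a test pair with this centre satisfying the lower bound.

It remains to check the upper bound. If $\beta'$ has a higher level than $\beta$, or if $\beta''\ne\beta'$, it follows from Lemma \ref{formula}(ii). In the remaining case the value is zero, because $c_\beta\in\mathcal C$.
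\end{proof}

\begin{proof}[End of the proof of Proposition \ref{random}]
Define $\mathcal B:\mathcal T\times\mathcal T\to\R^{n_*}$ by
\[
\mathcal B_\beta(w,w')=\sum_Ic_{\beta,I}\,Q_I(\chi w,\chi w').
\]
Since $u_0\in Z_1$, we have $(u_0,w)\in Z$ with probability at least $e^{-\tau t}$. On this event \eqref{target} and Lemma \ref{pert}(ii) give, for a fixed affine map $l$,
\[
|\mathcal B(w,w)+l(w)|\le\tau^C\bigl(\rho_2g^{-2}+e^{-\ell^{10}}\rho_2^{-2}\bigr)\le\delta:=e^{-\ell^9/2}.
\]

Multiply each $Y_\beta$ by a constant of modulus one so that $\theta_\beta=T_\beta(X_\beta,Y_\beta)\ge\tau^{-3}/2$. Consider the bilinear map on $\R^{n_*}$ with components
\[
\tau^4\operatorname{Re}T_\beta\Bigl(\sum_{\beta'}z_{\beta'}X_{\beta'},\sum_{\beta''}z'_{\beta''}Y_{\beta''}\Bigr).
\]
Expand it by the definition of $T_I$. Then replace the real and imaginary parts of each $p_aX_{\beta'}$ and $q_aY_{\beta''}$ by $\chi$ times their projections on $\mathcal T$. These functions change by exponentially small amounts in $L^\infty$. So do the coefficients of the map, since $|Q_I(X,Y)|\le2|I|\,\|X\|_\infty\|Y\|_\infty/g$.

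The resulting map $\mathcal B'$ has the form required in Lemma \ref{gauss}, with $q\le C$ and with linear maps of norm at most $\tau^C$. Therefore
\begin{equation}\label{lower}
\E\,e^{-|\mathcal B'(z,z')|^2/2}\ge e^{-C\tau t}.
\end{equation}

On the other hand, $|z|,|z'|\le\tau^2$ outside an event of probability at most $e^{-\tau^3}$. In that case Lemma \ref{tri} gives
\[
\mathcal B'_\beta(z,z')=\tau^4\theta_\beta z_\beta z'_\beta+f_\beta(z_1,\dots,z_{\beta-1},z')+O(\tau^{-9})
\]
for some functions $f_\beta$. We drop the error terms by means of $|x+x'|^2\ge\frac12|x|^2-|x'|^2$, and integrate in $z_{n_*},\dots,z_1$ in this order. A shift only decreases each Gaussian integral, so
\[
\E\,e^{-|\mathcal B'(z,z')|^2/2}\le e^{-\tau^3}+C\prod_{\beta=1}^{n_*}\E\bigl(1+\tfrac18\tau^2z_\beta'^2\bigr)^{-1/2}\le Ce^{-n_*}.
\]
Since $n_*\ge\tau t^2$, this contradicts \eqref{lower} for large $\tau$.
\end{proof}

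\section{Operators of Any Order and Spectral Functionals.}
We return to the setting of \cite{VG}. Let $D\subset\R^N$ be compact, $N\ge2$ and $p\ge1$. Let $\mathcal P$ be the set of continuous fields of symmetric positive definite matrices $a=(a_{\alpha\beta})_{|\alpha|=|\beta|=p}$ on $D$, with the uniform topology. We denote by $\Lambda(\Om,a)$ the spectrum of the form $\int\sum a_{\alpha\beta}\partial^\alpha u\,\partial^\beta u$ on $H_0^p(\Om)$.

We use three known facts. The open convex subsets of $D$ with volume at least $m>0$ form a compact set for the Hausdorff distance. Each $\lambda_k$ is continuous on this set \cite{VG}, and hence jointly continuous in $(\Om,a)$ by the min-max principle. Finally, Weyl's law \cite{BS} states that
\[
\lim_{\lambda\to\infty}\frac{\#\{k:\lambda_k(\Om,a)\le\lambda\}}{\lambda^{N/2p}}=\int_\Om w_a,\qquad
w_a(x)=\frac1{N(2\pi)^N}\int_{S^{N-1}}\Bigl(\sum a_{\alpha\beta}(x)\xi^{\alpha+\beta}\Bigr)^{-N/2p}d\xi.
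\]
In the uniform topology one can change the Weyl constant while hardly moving any given eigenvalue, which makes the proof short.

\begin{teo}\label{order}
For $a$ in a dense $G_\delta$ subset of $\mathcal P$, the map $\Om\mapsto\Lambda(\Om,a)$ is injective on the class of nonempty open convex subsets of $D$.
\end{teo}

\begin{proof}
Fix a rational ball $B\subset D$ and a rational $m>0$. The pairs of open convex subsets of $D$ with volumes at least $m$, $B\subset\Om$ and $B\cap\Om'=\emptyset$ form a compact set. So the set of $a$ for which no such pair is isospectral is open, and it suffices to prove that it is dense.

Given $a\in\mathcal P$, extend it continuously to a neighbourhood of $D$. Take a small nonzero $\psi\in C_c^\infty(B)$, and obtain $a_n$ by adding $\psi(x)\cos(nx_1)|\partial_2^pu|^2$ to the integrand. On a fixed domain, let $u_n$ be bounded in $H_0^p$ and let $v\in C_c^\infty$. Then
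\[
\int\psi\cos(nx_1)\,\partial_2^pu_n\,\partial_2^pv=-\int\cos(nx_1)\,\partial_2^{p-1}u_n\,\partial_2(\psi\,\partial_2^pv)\longrightarrow0
\]
by Rellich's theorem. Hence, if the right-hand sides converge weakly in $L^2$, the solutions for $a_n$ converge in $L^2$ to the solution for $a$. The inverse operators thus converge in norm, and each eigenvalue converges. If convex domains $\Om_n$ tend to $\Om$, they eventually lie between the dilates $(1\pm\epsilon)\Om$ about an interior point. So $\lambda_k(\Om_n,a_n)\to\lambda_k(\Om,a)$.

Suppose that every $a_n$ has an isospectral pair $(\Om_n,\Om'_n)$ as above, and pass to a subsequence converging to $(\Om,\Om')$. Then $\Lambda(\Om,a)=\Lambda(\Om',a)$, so $\int_\Om w_a=\int_{\Om'}w_a$. Weyl's law for $a_n$ gives $\int_{\Om_n}w_{a_n}=\int_{\Om'_n}w_a$. Together these imply $\int_B(w_{a_n}-w_a)\to0$. But this limit is computed by averaging over the phase of the cosine, and it is positive by the strict convexity of $s\mapsto s^{-N/2p}$. Hence some $a_n$ has no such pair, and $\psi$ was arbitrarily small.
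\end{proof}

We can now answer the question of the Introduction.

\begin{cor}
Let the operator be one of those given by Theorem \ref{main} or Theorem \ref{order}, and give $\R^\N$ the product topology.
\begin{itemize}
\item[(i)] Every lower semicontinuous $J:C_m(D)\to\overline\R$ equals $\Phi\circ\Lambda$ for some lower semicontinuous $\Phi:\R^\N\to\overline\R$.
\item[(ii)] Every $\Om_0\in C_m(D)$ is the unique minimizer of $\Phi\circ\Lambda$ for some bounded continuous $\Phi$.
\item[(iii)] For every $\epsilon>0$ there are $n$ and $\delta>0$ such that two domains of $C_m(D)$ whose first $n$ eigenvalues agree within $\delta$ are at Hausdorff distance less than $\epsilon$.
\end{itemize}
\end{cor}

\begin{proof}
The map $\Lambda$ is a continuous injection of the compact set $C_m(D)$ into $\R^\N$, hence a homeomorphism onto a compact set. For (i), take $\Phi=J\circ\Lambda^{-1}$ on this set and $\Phi=+\infty$ elsewhere. For (ii), take $\Phi(\Lambda)=\sum_k2^{-k}\min\{1,|\lambda_k-\lambda_k(\Om_0)|\}$. Statement (iii) is the uniform continuity of $\Lambda^{-1}$.
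\end{proof}

\end{document}
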